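\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Price of Dominant Strategies in Pairwise Ridesharing with Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Dominant Strategies in Pairwise Ridesharing}
\institute{}
\maketitle

\begin{abstract}
When commuters privately know how likely they are to travel, efficient ridesharing is possible in an ex-post equilibrium. We ask how much welfare must be given up to make truthful reporting a dominant strategy. We consider two-person trips on a public compatibility graph of maximum degree $\Delta$. Each commuter has one private, unbounded value for a completed trip and a private probability of commitment of at least $\delta$. Payments may depend on everyone's realized commitment and need not balance.
For nonnegative values, we give a randomized mechanism that loses a factor $O(\log\min\{\Delta,1/\delta\})$, whatever the size of the market, and we prove a matching lower bound on every regular graph. For values of either sign, we give a mechanism that loses $O(\log^2(1/\delta))$, which is optimal up to a constant on every regular graph with $\Delta\geq 1/\delta$. For values of either sign and $\delta=0$, the optimal factor is exactly $\Delta$ on every bipartite graph.
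\end{abstract}

\section{Introduction}
\noindent A shared ride takes place only if both parties turn up. A commuter's value for a match therefore depends on her partner's reliability, which the booking system learns by asking the partner. If a rider suspects that some drivers overstate their reliability, she may distort her own report to steer the system away from them. One would like a system in which honest reporting is best whatever she believes about the others.

Zhao, Ramchurn and Jennings~\cite{ZRJ} introduced this setting. They showed that Groves mechanisms fail in it, and that a mechanism which pays according to realized commitments is efficient and ex-post truthful when valuations are linear in each probability. Ex-post truthfulness protects a commuter only if everybody else is honest. They describe it as the strongest incentive that is compatible with efficiency, and do not ask what a stronger one would cost.

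Work on execution uncertainty in task allocation takes the same route. Porter et al.~\cite{Porter} prove that, with dependent tasks, no efficient dominant-strategy mechanism is individually rational for both the agents and the centre. They then keep efficiency and weaken the incentive, as do later papers~\cite{Ramchurn,ZRJ2}. Aggarwal and Rubinstein~\cite{AR} recently studied values that depend on a partner's signal. They select a single pair, with one-dimensional signals and ex-post or Bayesian incentives. The constraint closest to ours arises in pay-per-click auctions that must be truthful for unknown click rates~\cite{BSS}. With several slots and unrestricted rates, Das Sarma, Gujar and Narahari~\cite{DGN} show that a deterministic truthful auction must leave a bidder in the same slot when she raises her bid. In ridesharing, each ``slot'' is another strategic commuter. She is subject to the same constraint, and her reliability has to be elicited. We know of no earlier approximation bounds for dominant strategies in this setting.

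We determine the cost of dominant strategies for two-person trips in which commuter $i$ values a match with $j$ at $\alpha_i p_i p_j$. Here $\alpha_i$ is unbounded, all probabilities are at least $\delta$, and each commuter has at most $\Delta$ possible partners. As in~\cite{ZRJ}, the system observes commitments and may run a deficit. Our results are the following:
\begin{itemize}
\item For nonnegative values, we design a truthful randomized mechanism with approximation ratio $O(\log\min\{\Delta,1/\delta\})$ on every compatibility graph. On every regular graph, no truthful mechanism does better by more than a constant factor. Deterministic mechanisms lose a factor of at least $1/\delta$ already with three commuters.
\item For values of either sign, we design a truthful mechanism with ratio $O(\log^2(1/\delta))$. The square is necessary on every regular graph with $\Delta\geq1/\delta$.
\item For values of either sign and $\delta=0$, the best ratio on every bipartite graph is exactly $\Delta$. It is attained by pairing commuters at random before reading their reports.
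\end{itemize}
The main idea for nonnegative values is to maximize the \emph{product} of the weights of the selected trips. When each weight factors over the two travellers, this objective depends on who travels but not on who travels with whom. Nobody can then change her partner by bidding more. Product objectives have served a different purpose in truthful fair division~\cite{CGG}. We also use two established tools: setting scales from a random sample of excluded agents~\cite{GHKSW,EFFGK}, and paying through scoring rules~\cite{Savage,Cowgill}.

Section~\ref{s:model} gives the model, and Section~\ref{s:limits} derives the constraint that truthfulness imposes. Sections~\ref{s:fixed}--\ref{s:signed} construct the mechanisms. Section~\ref{s:lower} proves the matching lower bounds, and Section~\ref{s:con} concludes.

\section{The Ridesharing Model}
\label{s:model}
\noindent The $n$ commuters are the vertices of a public graph $G=(N,E)$ of maximum degree $\Delta\geq2$. An edge joins two commuters who can share a trip, and an allocation is a matching. Commuter $i$ has a private \textbf{type} $\theta_i=(\alpha_i,p_i)$. Here $\alpha_i$ is her value for a completed shared trip and $p_i\in[\delta,1]$ is her \textbf{probability of commitment}. The floor $\delta\in[0,1/2]$ is public. We write
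\[
d=\min\{\Delta,1/\delta\},
\]
so that $d=\Delta$ if $\delta=0$. Values range over $[0,\infty)$ in the \textbf{nonnegative domain} and over $\mathbb R$ in the \textbf{signed domain}. The former describes carpools in which both parties gain, and the latter allows a trip to be a cost.

Let $\omega_i\in\{0,1\}$ indicate whether $i$ commits. These variables have means $p_i$ and are independent of each other and of the mechanism's coins. If $i$ is matched with $j$, she obtains $\alpha_i\omega_i\omega_j$. If she is unmatched, she obtains $0$. The expected welfare of an edge is thus
\[
w_{ij}=w(\theta_i,\theta_j)=(\alpha_i+\alpha_j)p_ip_j .
\]
These are the valuations of the example in~\cite[Section~5]{ZRJ}, without its reliability threshold. They are linear in commitment, so an efficient ex-post truthful mechanism exists~\cite[Theorem~3]{ZRJ}. Every loss below is therefore due to the stronger incentive.

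A mechanism $(\pi,x)$ receives a report profile $\hat\theta$ from the domain and selects a matching, possibly at random. Let $\pi_{ij}(\hat\theta)$ be the probability that it matches $i$ with $j$. It then observes $\omega$ and charges $i$ an amount whose mean over its coins is $x_i(\hat\theta,\omega)\in\mathbb R$. If the true profile is $\theta$, the expected \textbf{utility} of $i$ is
\[
u_i(\theta,\hat\theta)=\alpha_ip_i\sum_j\pi_{ij}(\hat\theta)p_j-\mathbb E_{\omega\sim p}\,x_i(\hat\theta,\omega).
\]
We use the incentive requirements of~\cite{ZRJ}, extended to random allocations.

\begin{definition}
A mechanism is \textbf{truthful} if $u_i(\theta,(\theta_i,\hat\theta_{-i}))\geq u_i(\theta,\hat\theta)$ for all $i$, $\theta$ and $\hat\theta$. It is \textbf{individually rational} if the left-hand side is always nonnegative. It is \textbf{universally truthful} if it is a fixed lottery over deterministic truthful mechanisms.
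\end{definition}
Ex-post truthfulness requires the inequality only when $\hat\theta_{-i}=\theta_{-i}$.

\begin{definition}
Let $\OPT(\theta)$ be the largest welfare of a matching, and let $W(\theta)=\sum_{e\in E}\pi_e(\theta)w_e$. A mechanism has \textbf{ratio} $\rho$ if $W(\theta)\geq\OPT(\theta)/\rho$ for all $\theta$.
\end{definition}
Our mechanisms are universally truthful and individually rational. Our lower bounds assume only truthfulness.

\section{The Limits of Truthful Mechanisms}
\label{s:limits}
\noindent We begin with an example in which $\delta=0$. A rider who is sure to commit has two possible drivers: $j$ reports $(-1,1/2)$ and $k$ reports $(-3,1)$. Efficiency assigns her to $j$ if her value is $4$, and to $k$ if it is $6$. Now suppose that $j$ is in fact sure to come and $k$ is sure not to. The lower report gets her a ride and the higher one does not. No payments can make both reports optimal for their respective types.

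Theorem~\ref{t:partner} extends this observation to randomized mechanisms and to changes in both coordinates of a report.

\begin{theorem}
\label{t:partner}
Consider a truthful mechanism on either domain. Fix $i$ and $\hat\theta_{-i}$, and for a set $J$ of neighbours of $i$ let
\[
y(J)=\sup_{\hat\theta_i}\sum_{j\in J}\pi_{ij}(\hat\theta_i,\hat\theta_{-i}).
\]
If $J_1,\dots,J_m$ are disjoint, then $\sum_{\ell=1}^m y(J_\ell)\leq1+\delta(m-1)$.
\end{theorem}
\begin{proof}
Fix $\ell$. Let the true probabilities be $1$ on $J_\ell\cup\{i\}$ and $\delta$ elsewhere. For a report $r$ of $i$, let $Q_\ell(r)=\sum_j\pi_{ij}(r,\hat\theta_{-i})p_j$, and let $X_\ell(r)$ be her expected payment. The type $r_a=(a,1)$ obtains utility $aQ_\ell(r)-X_\ell(r)$ by reporting $r$.

Truthfulness for $r_0$ gives $X_\ell(r_a)\geq X_\ell(r_0)$. For $a>0$ and any report $r$, truthfulness for $r_a$ then gives
\[
Q_\ell(r_a)\geq Q_\ell(r)-\frac{X_\ell(r)-X_\ell(r_0)}{a}.
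\]
Let $a\to\infty$ and then take the supremum over $r$. Since $Q_\ell(r)\geq\sum_{j\in J_\ell}\pi_{ij}(r,\hat\theta_{-i})$, we obtain $\liminf_{a\to\infty}Q_\ell(r_a)\geq y(J_\ell)$.

In $\sum_\ell Q_\ell(r_a)$, each $\pi_{ij}(r_a,\hat\theta_{-i})$ has coefficient at most $1+\delta(m-1)$, and these probabilities add up to at most one. The claim follows. \qed
\end{proof}

For $\delta=0$, the theorem says that each commuter faces a lottery over partners that is determined by the others' reports. Her own report only affects how much of each entry is realized. This leaves deterministic mechanisms very little room.

\begin{corollary}
On a path of three commuters, in either domain, every deterministic truthful mechanism has ratio at least $1/\delta$. If $\delta=0$, it has no finite ratio.
\end{corollary}
\begin{proof}
Let $i$ be the middle commuter. Give her neighbours the types $\theta_j=(0,1)$ and $\theta_k=(1,\varepsilon)$, where $\varepsilon\in[\delta,1]$ is positive. When $\theta_i=(0,1)$, a finite ratio forces the edge $\{i,k\}$. Hence $y(\{k\})=1$ and $y(\{j\})\leq\delta<1$, so $i$ is never matched with $j$. When $\theta_i=(a,1)$, we have $W\leq(a+1)\varepsilon$ and $\OPT\geq a$. Letting $a\to\infty$ gives $\rho\geq1/\varepsilon$. \qed
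\end{proof}

With costs and no floor on the probabilities, randomized mechanisms cannot improve on blind pairing.

\begin{theorem}
\label{t:delta}
Let $G$ be bipartite and $\delta=0$. The best ratio of a truthful mechanism on the signed domain is exactly $\Delta$. The same holds if one side (the drivers) is restricted to values $\alpha_i\leq0$ and the other (the riders) to values $\alpha_i\geq0$.
\end{theorem}
\begin{proof}
By K\H{o}nig's edge-colouring theorem, $E$ splits into $\Delta$ matchings. Draw one of them uniformly. Select each of its edges $\{i,j\}$ that has $\hat\alpha_i+\hat\alpha_j\geq0$, and on a selected edge pay $\hat\alpha_j\omega_i\omega_j$ to $i$ and $\hat\alpha_i\omega_i\omega_j$ to $j$. Commuter $i$ obtains $(\alpha_i+\hat\alpha_j)p_ip_j$ if her edge is selected and $0$ otherwise. So the mechanism is universally truthful and individually rational. Its welfare is $\sum_e\max\{w_e,0\}/\Delta\geq\OPT/\Delta$.

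For the lower bound, let $i$ have neighbours $1,\dots,\Delta$, and let $0<\varepsilon<1$. Give neighbour $k$ the type $(-k,\varepsilon^{\Delta-k})$, and give all remaining commuters other than $i$ the type $(0,0)$. Since $G$ is bipartite, only edges at $i$ can have nonzero welfare. For $1\leq m\leq\Delta$, let $\pi^m$ be the allocation when $\theta_i=(m+1,1)$. At this profile $w_{ik}=(m+1-k)\varepsilon^{\Delta-k}$. This equals $\varepsilon^{\Delta-m}$ for $k=m$, is nonpositive for $k>m$, and is at most $\Delta\varepsilon^{\Delta-m+1}$ for $k<m$. Ratio $\rho$ therefore requires
\begin{equation}
\label{e:star}
\pi^m_{im}+\Delta\varepsilon\geq1/\rho .
\end{equation}
Keep the others' reports fixed, but suppose that in truth $i$ and $m$ surely commit and nobody else does. For $m<\Delta$, adding the two truthfulness inequalities between the types $(m+1,1)$ and $(\Delta+1,1)$ gives $\pi^m_{im}\leq\pi^\Delta_{im}$. Summing \eqref{e:star} over $m$ now yields $1+\Delta^2\varepsilon\geq\Delta/\rho$. Let $\varepsilon\to0$.

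These types respect the sign restriction if $i$ is a rider. If she is a driver, subtract $\Delta+1$ from her values and add $\Delta+1$ to those of her neighbours. This changes no edge's welfare. \qed
\end{proof}

The lower bound uses both costs and arbitrarily small probabilities. We next show that removing either one allows far better ratios.

\section{Fixed-Partner Mechanisms}
\label{s:fixed}
\noindent Theorem~\ref{t:partner} suggests that we let a report decide only whether a commuter travels.

\begin{definition}
A deterministic allocation is a \textbf{fixed-partner allocation} if the following holds for all $i$ and $\hat\theta_{-i}$. Either $i$ is unmatched for every report, or she has just one possible partner $j$ and there is a \textbf{cutoff} $c:[0,1]\to\mathbb R$ such that she is matched if $\hat\alpha_i\hat p_i>c(\hat p_i)$ and unmatched if $\hat\alpha_i\hat p_i<c(\hat p_i)$. The cutoff must be continuous, and $C^2$ on each of finitely many closed intervals that cover $[0,1]$.
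\end{definition}

For a single agent, Cowgill~\cite[Proposition~1]{Cowgill} implements a cutoff with two convex scoring rules, one for each decision. We use the same construction and multiply the payment by the partner's commitment.

\begin{lemma}
\label{l:pay}
Every fixed-partner allocation has payments that make it truthful and individually rational.
\end{lemma}
\begin{proof}
Fix $i$ and $\hat\theta_{-i}$. If $i$ is never matched, charge her nothing. Otherwise, $c'$ has bounded variation, so $c=g_0-g_1$ for convex Lipschitz functions $g_0,g_1$ on $[0,1]$. By adding a constant to both, we may assume $g_0\geq0$. Let $a\in\{0,1\}$ indicate whether $i$ is matched, let $g_a'$ denote a subgradient, and set
\[
x_i=-\omega_j\bigl(g_a(\hat p_i)+g_a'(\hat p_i)(\omega_i-\hat p_i)\bigr).
\]
By independence and convexity, any report gives $i$ the expected utility
\[
p_j\bigl(a\alpha_ip_i+g_a(\hat p_i)+g_a'(\hat p_i)(p_i-\hat p_i)\bigr)
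\leq p_j\max\{g_0(p_i),\ \alpha_ip_i+g_1(p_i)\}.
\]
The truthful report attains the right-hand side, which is nonnegative. This holds for every true $p_j$. \qed
\end{proof}

If $c$ is affine, we can take $g_0=0$. A matched commuter then pays $\omega_jc(\omega_i)$, and an unmatched one pays nothing.

We will obtain fixed-partner allocations by summarizing each report in a score $\sigma_i$. Call a deterministic rule from scores to matchings \textbf{steady} if every selected edge remains selected when one of its endpoints raises her score. Fix the others' scores under such a rule. Then $i$ has at most one possible partner. If she has one, she is matched above some \textbf{critical score} and unmatched below it.

\begin{lemma}
\label{l:steady}
Fix a family of matchings that contains the empty one, a tie-breaking order on it, and constants $\kappa(M)>0$. Let $V(M)$ be the set of vertices covered by $M$. Maximizing $\kappa(M)\prod_{v\in V(M)}\sigma_v$ is steady for nonnegative scores. Maximizing $\sum_{v\in V(M)}\sigma_v$ is steady for real scores.
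\end{lemma}
\begin{proof}
Suppose that the selected matching $M$ covers $i$. In the first case its objective is positive, so $\sigma_i>0$. Raising $\sigma_i$ multiplies the objectives of all matchings that cover $i$ by a common factor greater than one. In the second case it adds a common positive amount to them. The other objectives do not change, so $M$ is still selected. \qed
\end{proof}

\section{A Logarithmic Loss is Sufficient for Nonnegative Values}
\label{s:pos}
\noindent We first treat edge weights of the form $z_{ij}=\sigma_i\sigma_j$ with $\sigma\geq0$, and then reduce ridesharing to this case. Write $z(M)=\sum_{e\in M}z_e$.

Maximizing $z(M)$ is not steady, since a higher score attracts a better partner. To see how products help, draw $k\leq n$ with probability proportional to $1/k$. Select the $k$ disjoint edges with the largest product of weights, or nothing if no such product is positive. This is steady by the argument of Lemma~\ref{l:steady}. By the AM--GM inequality, the selected weight is at least $k$ times the $k$th largest weight in an optimal matching. The lottery therefore loses a factor of at most $1+\ln n$.

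To remove the dependence on $n$, we use two rules on a subgraph $H$ of $G$. An edge is \emph{near} a vertex $v$ if one of its endpoints is within distance two of $v$ in $H$.

\medskip\noindent\textbf{The local rule.} Order the edges of positive weight by decreasing weight, breaking ties by a fixed order. Select those that precede all adjacent edges of positive weight.

\medskip\noindent\textbf{The reserve rule.} Let $K=\lceil\log_2(8\Delta^3)\rceil$.
\begin{enumerate}
\item Put each vertex in a set $T$ independently with probability $1/2$, and draw $u$ uniformly from $\{0,\dots,K\}$.
\item For $v\notin T$, let $Z_v$ be the largest weight of an edge that is near $v$ and has both endpoints in $T$, or $0$ if there is none. If $Z_v>0$, the \emph{reserve} $\tau_v$ is the largest number $2^m<Z_v$ with $m\in\mathbb Z$ and $m\equiv u\pmod{K+1}$.
\item An edge $e$ is \emph{admissible} if both its endpoints have reserves and these are equal. Denote their common reserve by $\tau_e$.
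\item Select the matching $M$ of admissible edges that maximizes $\prod_{e\in M}(z_e/\tau_e)$, breaking ties by a fixed order.
\end{enumerate}

\begin{lemma}
\label{l:product}
The local rule is steady, and so is the reserve rule for every $(T,u)$. If $O$ is a maximum-weight matching of $H$, their outputs satisfy
\[
z(M_{\rm loc})+\mathbb E\,z(M_{\rm res})\geq\frac{z(O)}{128(K+1)} .
\]
\end{lemma}
\begin{proof}
Suppose the local rule selects $\{i,j\}$. Raising $\sigma_i$ scales all edges at $i$ by the same factor and leaves the other edges at $j$ unchanged, so $\{i,j\}$ stays selected. In the reserve rule, the vertices of $T$ are never matched, and only their scores affect the reserves. Lemma~\ref{l:steady} therefore applies.

Delete the edges of weight zero from $O$, and split the rest into three classes.

\emph{Light edges.} Call $e\in O$ light if some edge $f$ near one of its endpoints has $z_f>8\Delta^3z_e$. By optimality, the edges of $O$ that meet $f$ weigh at least $z_f$ in total. One of these at most two edges, say $g$, thus has $z_g>4\Delta^3z_e$. Charge $e$ to $g$. An endpoint of $e$ lies outside $g$ and within distance three of it. There are at most $2\sum_{r=1}^3(\Delta-1)^r\leq2\Delta^3$ such vertices, so $g$ is charged at most $z_g/2$. Hence the light edges weigh at most $z(O)/2$.

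\emph{Edges with a witness.} Let $O_1$ consist of the edges $e=\{i,j\}\in O$ that are not light and have a witness. A witness is an edge $f$ that is disjoint from $e$, contains a neighbour of $i$ or $j$, and has $z_f\geq z_e$. It is near both $i$ and $j$. With probability $1/16$ we have $f\subseteq T$ and $i,j\notin T$, and then
\[
z_e\leq Z_i,Z_j\leq2^Kz_e .
\]
Let $2^m<z_e\leq2^{m+1}$, so that $2^m<Z_i,Z_j\leq2^{m+K+1}$ on this event. Independently, $m\equiv u\pmod{K+1}$ with probability $1/(K+1)$. When both events occur, $\tau_i=\tau_j=2^m$. Then $e$ is admissible and $z_e/2\leq\tau_e<z_e$.

Every edge $g\in M_{\rm res}$ has $z_g\geq\tau_g$, since otherwise deleting it would increase the product. Every admissible edge $e$ with $z_e>\tau_e$ meets some $g\in M_{\rm res}$, since otherwise adding it would increase the product. These two edges share a vertex, so $\tau_g=\tau_e$. Each $g$ meets at most two edges of $O$, and therefore
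\[
\mathbb E\,z(M_{\rm res})\geq\frac12\sum_{e\in O_1}\frac{1}{16(K+1)}\cdot\frac{z_e}{2}=\frac{z(O_1)}{64(K+1)} .
\]

\emph{The remaining edges.} Let $O_2$ consist of the edges of $O$ that are not light and have no witness. For $e\in O_2$, let $g$ be the first edge in the local rule's order that meets $e$, possibly $e$ itself. An edge adjacent to $g$ either meets $e$, or is disjoint from $e$ and contains a neighbour of an endpoint of $e$. In the first case it does not precede $g$. In the second case it weighs less than $z_e\leq z_g$, because it is not a witness. So the local rule selects $g$. As $g$ meets at most two edges of $O$, we get $z(M_{\rm loc})\geq z(O_2)/2$.

Since $z(O_1)+z(O_2)\geq z(O)/2$, the lemma follows. \qed
\end{proof}

We now return to ridesharing. The welfare of an edge is a sum of two products, $(\alpha_ip_i)p_j+p_i(\alpha_jp_j)$. We aim at one of them by scoring one endpoint on value and the other on reliability. A score equal to $p_j$ would not define a cutoff, so we give the value a small weight in the reliability score.

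\medskip\noindent\textbf{The product mechanism.}
\begin{enumerate}
\item Assign the commuters independently and uniformly to three groups $A$, $B$ and $S$. Let $H$ consist of the edges between $A$ and $B$, and let
\[
C=1+\max\bigl(\{0\}\cup\{\hat\alpha_k:k\in S\}\bigr).
\]
\item Set $\sigma_i=\hat\alpha_i\hat p_i$ for $i\in A$, and $\sigma_j=(1+\hat\alpha_j/C)\hat p_j$ for $j\in B$.
\item With probability $1/2$, run the local rule. Otherwise, run the reserve rule if $d=\Delta$, and the floor rule below if $d<\Delta$.
\item Use the payments of Lemma~\ref{l:pay}.
\end{enumerate}

\noindent\textbf{The floor rule.} Let $\lambda=\lceil\log_2(1/\delta)\rceil$, and draw $t$ uniformly from $\{1,2^{-1},\dots,2^{-\lambda}\}$. Delete the members of $B$ whose score is below $t$. Select the matching that maximizes the total score of its members in $A$, breaking ties by a fixed order.

\begin{theorem}
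\label{t:pos}
On the nonnegative domain and for every graph $G$, the product mechanism is universally truthful and individually rational, and has ratio $O(\log d)$.
\end{theorem}
\begin{proof}
For fixed $t$, the floor rule is steady. For members of $A$ this is Lemma~\ref{l:steady}, and a surviving member of $B$ changes nothing by raising her score.

Fix all coins. Members of $S$ are never matched, and $C$ depends only on their reports. A commuter with critical score $\sigma^*$ has the cutoff $c(p)=\sigma^*$ if she is in $A$, and $c(p)=C(\sigma^*-p)$ if she is in $B$. Lemma~\ref{l:pay} gives the incentive properties. From now on, let the reports be truthful.

We claim that there is $\gamma=O(\log d)$ with the following property: whenever all scores in $B$ lie in $[\delta,2]$, Step~3 selects expected weight at least $z(O)/\gamma$, where $O$ is a maximum-weight matching of $H$. If $d=\Delta$, Lemma~\ref{l:product} gives $\gamma=256(K+1)$. Otherwise, partition $O$ into classes $O_t$ whose endpoints in $B$ have scores in $[t,2t]$. With threshold $t$, the floor rule selects weight at least $t\sum_{i\in A\cap V(O_t)}\sigma_i\geq z(O_t)/2$. This gives $\gamma=4(\lambda+1)$.

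It remains to compare weights with welfare. For $i\in A$ and $j\in B$,
\begin{equation}
\label{e:compare}
\alpha_j\leq C\ \Longrightarrow\ w_{ij}\geq z_{ij}/2,
\qquad
\alpha_i\geq\alpha_j\ \Longrightarrow\ z_{ij}\geq w_{ij}/2 .
\end{equation}
Let $M^*$ be an efficient matching and $h$ a commuter of largest value. Let $M'$ consist of the edges of $M^*$ that avoid $h$. With probability $1/3$ we have $h\in S$. In that event all values are below $C$, so all scores in $B$ lie in $[\delta,2]$. Conditionally on it, each edge of $M'$ has its higher-valued endpoint in $A$ and its other endpoint in $B$ with probability at least $1/9$. Welfare is never negative, so \eqref{e:compare} gives
\[
W\geq\frac13\cdot\frac12\cdot\frac1\gamma\cdot\frac19\cdot\frac12\,w(M')=\frac{w(M')}{108\gamma}.
\]

To account for the edge at $h$, consider any edge $\{i,j\}$ with $w_{ij}>0$ and $\alpha_i\geq\alpha_j$. Fix a commuter of largest value in $N\setminus\{i,j\}$. With probability $1/54$, she is in $S$, $i\in A$, $j\in B$, and the local rule is run. That rule selects a heaviest edge $\{i',j'\}$ of $H$, where $i'\in A$ and $j'\in B$. If $j'\neq j$, then $\alpha_{j'}<C$, and \eqref{e:compare} gives $w_{i'j'}\geq z_{i'j'}/2\geq z_{ij}/2\geq w_{ij}/4$. If $j'=j$, then $\sigma_{i'}\geq\sigma_i$, so $w_{i'j}\geq\sigma_{i'}p_j\geq\sigma_ip_j\geq w_{ij}/2$. Hence $W\geq w_{ij}/216$.

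Together, these bounds give $\OPT\leq(108\gamma+216)W$. \qed
\end{proof}

All cutoffs of the product mechanism are affine. It therefore needs to observe only the commuters it matches, and nobody pays anything when her partner fails to commit.

\section{A Squared Logarithm is Sufficient for Signed Values}
\label{s:signed}
\noindent With costs, the two products that make up $w_{ij}$ can cancel, so we cannot aim at just one of them. Let $\delta>0$. A simple option is to ignore the probabilities and maximize the total value of the matched commuters. By Lemmas~\ref{l:pay} and~\ref{l:steady}, this can be done truthfully, and it has ratio $\delta^{-2}$. We improve on it by first screening out unreliable commuters. The screen has to be gradual, so that the cutoffs remain continuous.

\medskip\noindent\textbf{The screening mechanism.} Let $\lambda=\lceil\log_2(1/\delta)\rceil$.
\begin{enumerate}
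\item Form $A$, $B$, $S$, $H$ and $C$ as in the product mechanism. Draw $t_A$ and $t_B$ independently and uniformly from $\{2^{-1},\dots,2^{-\lambda}\}$.
\item Let $i\in A\cup B$, and let $t$ be the threshold of her group. She is \emph{eligible} if $\hat p_i\geq t$, or if $\hat p_i<t$ and $\hat\alpha_i\geq\psi(\hat p_i)$, where
\[
\psi(p)=C+2-\frac{t}{t-p}.
\]
\item Among the matchings of eligible commuters in $H$, select the one that maximizes $\sum_{i\in V(M)}\hat\alpha_i$, breaking ties by a fixed order.
\item Use the payments of Lemma~\ref{l:pay}.
\end{enumerate}

\begin{theorem}
\label{t:signed}
On the signed domain with $\delta>0$ and for every graph $G$, the screening mechanism is universally truthful and individually rational, and has ratio $432\lambda^2$.
\end{theorem}
\begin{proof}
Every selected edge has $\hat\alpha_i+\hat\alpha_j\geq0$, since otherwise deleting it would improve the objective.

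Fix the coins, a commuter $i\in A\cup B$ and the others' reports, and suppose that some report gets $i$ matched. While she is eligible, the matching depends on her report only through $\hat\alpha_i$. By Lemma~\ref{l:steady}, she has one possible partner $j$ and a critical value $\alpha^*$, which is finite because $\alpha^*\geq-\hat\alpha_j$. Her cutoff is
\[
c(p)=\begin{cases}p\max\{\alpha^*,\psi(p)\}&\text{if }p<t,\\ p\,\alpha^*&\text{if }p\geq t.\end{cases}
\]
On $[0,t)$, the function $\psi$ is smooth and decreases strictly to $-\infty$. So $c$ is continuous and has at most two smooth pieces, and Lemma~\ref{l:pay} applies.

Now let the reports be truthful, and let $M^*$ be an efficient matching whose edges have positive welfare. For each $p\in[\delta,1]$, fix one of the possible thresholds $t(p)$ with $t(p)\leq p\leq2t(p)$. For each $e=\{i,j\}\in M^*$, fix an order of its endpoints and a commuter $h_e$ of largest value in $N\setminus e$. Let $\mathcal E_e$ be the event that
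\[
i\in A,\quad j\in B,\quad h_e\in S,\quad t_A=t(p_i),\quad t_B=t(p_j).
\]
It has probability $1/(27\lambda^2)$.

Suppose that some $\mathcal E_e$ occurs. The endpoints of $e$ meet their thresholds, and everyone else has a value below $C$. Since $\psi(p)\geq C$ for $p\leq t/2$, every eligible commuter has a probability of at least half her threshold. Moreover, the set $F$ of all edges of $M^*$ whose events occur is feasible in Step~3. The selected matching $M$ thus satisfies
\[
w(M)\geq\frac{t_At_B}{4}\sum_{i\in V(M)}\alpha_i\geq\frac{t_At_B}{4}\sum_{i\in V(F)}\alpha_i\geq\frac{w(F)}{16}.
\]
If no event occurs, then $w(M)\geq0=w(F)$. Taking expectations gives $W\geq\OPT/(432\lambda^2)$. \qed
\end{proof}

The screening mechanism can pay an unmatched commuter, so it does use the assumption that all commitments are observed.

\section{Both Losses are Necessary for Truthfulness}
\label{s:lower}
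\noindent The screening mechanism guesses two reliability levels blindly, and one might hope to learn them from the reports. We now show that this cannot help by more than a constant factor.

Consider a large market made up of many submarkets of equal total welfare, some with many small trades and some with a few large ones. Each commuter belongs to a random submarket. By Theorem~\ref{t:partner}, the mechanism must divide her chances of a match among the submarkets without knowing which one is hers. The next lemma turns this into a bound that also accounts for matches across submarkets. Write $w^+=\max\{w,0\}$.

\begin{lemma}
\label{l:lower}
Let $G$ be $\Delta$-regular. Let $\Theta$ be a finite set of types from the domain, with masses $q(s)\geq1/d$ that sum to at most one. Let $\mathcal P$ be a nonempty collection of disjoint two-element subsets $\{s,s'\}$ of $\Theta$, each with $q(s)=q(s')$ and $w(s,s')>0$. Define
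\[
P=\sum_{\{s,s'\}\in\mathcal P}q(s)w(s,s'),\qquad
D=\max_{s'\in\Theta}\ \sum_{s:\,q(s)\leq q(s')}q(s)w^+(s,s').
\]
Then every truthful mechanism has ratio at least $P/(16D)$.
\end{lemma}
\begin{proof}
Scaling $q$ up preserves $P/D$, so we may assume that $q$ is a probability distribution. Note that $|\Theta|\leq d$, and hence $\delta|\Theta|\leq1$. Draw the commuters' types independently from $q$.

Charge each selected edge to an endpoint whose type has the smaller mass. Fix $i$ and condition on $\theta_{-i}$. Let $J_{s'}$ be the set of her neighbours of type $s'$. Whatever her own type, she is matched into $J_{s'}$ with probability at most $y(J_{s'})$. By Theorem~\ref{t:partner}, the expected welfare charged to her is at most
\[
\sum_{s'\in\Theta}y(J_{s'})\sum_{s:\,q(s)\leq q(s')}q(s)w^+(s,s')\leq(1+\delta|\Theta|)D\leq2D.
\]
Thus $\mathbb E\,W\leq2nD$.

To bound $\mathbb E\,\OPT$, consider the edges whose two types form a pair $\{s,s'\}\in\mathcal P$. Mark each independently with probability $1/(4q(s)\Delta)$, which is at most one. A given edge has the types $\{s,s'\}$ and is marked with probability $q(s)/(2\Delta)$. Condition on this event and on the types of its endpoints. An adjacent edge can be marked only if its other endpoint has one particular type, of mass $q(s)$. It is therefore marked with probability $1/(4\Delta)$. There are fewer than $2\Delta$ adjacent edges, so with probability at least $1/2$ none of them is marked. The marked edges with no marked adjacent edge form a matching, and hence
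\[
\mathbb E\,\OPT\geq\frac{n\Delta}{2}\sum_{\{s,s'\}\in\mathcal P}\frac{q(s)}{2\Delta}\cdot\frac12\,w(s,s')=\frac{nP}{8}.
\]
A mechanism with ratio $\rho$ satisfies $\mathbb E\,\OPT\leq\rho\,\mathbb E\,W$, which gives the claim. \qed
\end{proof}

\begin{theorem}
\label{t:lower}
Let $G$ be any $\Delta$-regular graph, and let $L=\lfloor\log_4d\rfloor$. Every truthful mechanism on the nonnegative domain has ratio at least $L/64$. Every truthful mechanism on the signed domain has ratio at least $L(L-1)/640$.
\end{theorem}
\begin{proof}
We may assume $L\geq1$ in the first claim and $L\geq2$ in the second. All probabilities below lie in $[2^{-L},1]\subseteq[\delta,1]$. In both constructions the masses are at least $4^{-L}\geq1/d$ and sum to less than one.

\emph{Nonnegative values.} For $1\leq k\leq L$, pair the types
\[
s_k=(2^{k+L},\,2^{-L})\quad\text{and}\quad s'_k=(0,\,2^{k-L}),
\]
and give each of them mass $4^{-k}$. Then
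\[
w(s_k,s'_l)=2^{k+l-L},\qquad w(s_k,s_l)=(2^k+2^l)2^{-L}\leq2^{k+l-L},\qquad w(s'_k,s'_l)=0 .
\]
Hence $P=L2^{-L}$ and
\[
D\leq\max_l\sum_{k\geq l}2\cdot4^{-k}\,2^{k+l-L}\leq4\cdot2^{-L}.
\]
Lemma~\ref{l:lower} gives the bound $L/64$.

\emph{Signed values.} For $1\leq k,l\leq L$, let
\[
s_{kl}=\bigl(l-k+\tfrac12,\ 2^{k-L}\bigr),\qquad q(s_{kl})=2^{-k-l}.
\]
These types are distinct. Here $k$ is a commuter's own reliability level and $l$ is that of her intended partner. Pair $s_{kl}$ with $s_{lk}$ whenever $k<l$. Each pair has welfare $2^{k+l-2L}$, so $P=\binom L2 4^{-L}$.

To bound $D$, fix $s_{k'l'}$, and index the types $s_{kl}$ by the integers $a=l-k'$ and $b=k-l'$. Then
\[
q(s_{kl})\,w(s_{kl},s_{k'l'})=(a-b+1)\,2^{-a}\,4^{-L}.
\]
This is positive only if $b\leq a$. The condition $q(s_{kl})\leq q(s_{k'l'})$ says that $b\geq-a$. Therefore
\[
D\leq4^{-L}\sum_{a\geq0}2^{-a}\sum_{b=-a}^{a}(a-b+1)
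=4^{-L}\sum_{a\geq0}\frac{(2a+1)(a+1)}{2^a}=20\cdot4^{-L}.
\]
Lemma~\ref{l:lower} gives the bound $L(L-1)/640$. \qed
\end{proof}

Every ratio is at least one, so Theorems~\ref{t:pos}--\ref{t:lower} determine the optimal ratios up to absolute constants. For nonnegative values, the optimal ratio is $\Theta(\log\min\{\Delta,1/\delta\})$ on every regular graph. For signed values, it is $\Theta(\log^2(1/\delta))$ on every regular graph with $\Delta\geq1/\delta$.

Note that Theorem~\ref{t:lower} rests on Theorem~\ref{t:partner}, which needs every commuter's value to be unbounded above. Unlike Theorems~\ref{t:delta} and~\ref{t:signed}, it does not cover the restricted domain in which drivers can only have costs.

\section{Conclusions}
\label{s:con}
We have measured the welfare cost of replacing ex-post truthfulness with dominant strategies for two-person trips with product valuations. The cost arises because a commuter can be allowed to influence whether she travels, but hardly with whom. On regular graphs of large degree, it is logarithmic in $1/\delta$ for nonnegative values and the square of that for signed values. For signed values without a floor on the probabilities, it equals the maximum degree on every bipartite graph.

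Several questions remain. Our constants are large, and we have not tried to optimize them. The rewards for reliability grow with the largest sampled value and may far exceed the welfare created, so it is natural to ask for the optimal ratio under a bounded deficit. We also leave open the optimal ratios for bounded values, for drivers who can only have costs when $\delta>0$, for signed values when $\Delta$ is much smaller than a finite $1/\delta$, and for cars with several riders.

\end{document}
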